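\documentclass{amsart}
\usepackage{amsmath,amssymb,booktabs,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\fa}{\mathfrak a}
\newcommand{\fr}{\mathfrak r}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\begin{document}
\title[Spectral Convergence of the SVM]{Spectral Convergence of the Stochastic Variational Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The stochastic variational method (SVM) is a random feature method for eigenvalue problems. It draws correlated Gaussians at random and keeps those that lower the energy. We prove convergence rates for this algorithm for bound states of a fixed number $n$ of particles. The pair potentials are Gaussian mixtures, such as Coulomb or Yukawa potentials, and the Gaussians carry polynomial prefactors of a fixed, sufficiently high degree.

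First, for best-of-$K$ selection with fixed $K$, the tail of the trial law governs the rate. If the logarithms of the exponents have a power-law density, the error is almost surely stretched-exponential in the basis size $N$. A density proportional to $\exp(-|t|^\theta)$, $0<\theta\le1$, gives the error $\exp(-c(\ln N)^{1/\theta})$. For absolute Coulomb ground states with at most one clamped nucleus, this is sharp up to $c$, and no trial law with a finite power moment converges faster than algebraically.

Second, with log-uniform trials on a growing window and a test for linear independence, the SVM reaches the error $e^{-cL}$ with high probability after polynomially many trials in $L$, while keeping $O(L^{3n})$ functions. Admission by energy gain obeys the same bound on the number of trials for the lowest level, provided it starts below the next level.

Finally, matrix entries with $O(L)$ correct digits suffice. Hence each such energy of a fixed Coulomb system with rational data can be computed to $b$ bits in time polynomial in $b$.
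\end{abstract}
\maketitle

\section{Introduction}

A random feature method (RFM) samples the nonlinear parameters of its trial functions and computes only the linear coefficients. Ming and Yu \cite{MY} recently explained the high accuracy of this approach in several dimensions. They proved that random Fourier features, drawn independently from a leverage-score density, converge spectrally for targets of Gevrey or higher regularity, and they applied this to elliptic eigenvalue problems. They also showed that the accuracy comes with severe ill-conditioning.

Few-body physics has relied on a method of this kind since 1977. The stochastic variational method (SVM) of Kukulin and Krasnopol'sky \cite{KK} and of Varga and Suzuki \cite{VS,SV} expands a bound state in correlated Gaussians $\exp(-\sum_{i<j}\alpha_{ij}|x_i-x_j|^2)$ with random exponents $\alpha_{ij}$. The basis grows one function at a time. In \emph{competitive selection}, one draws $K$ candidates and keeps the one with the lowest Ritz energy. In the \emph{utility test}, one keeps a candidate if it lowers the energy by more than a tolerance. The method is a standard tool for precise calculations on small atoms, molecules and nuclei \cite{RMP}. We know of no proof of a convergence rate for it.

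Three difficulties put the SVM outside the theory of \cite{MY}. Coulomb eigenfunctions have cusps along intersecting subspaces, so their Sobolev regularity is finite. The selected features are not independent, because each choice depends on the current Ritz vector. Finally, the trial law is a simple distribution chosen by the user, and its leverage scores are unknown.

We replace operator concentration by a counting argument that survives selection. A determinant estimate limits how often a feature far from the current span can be added. Analyticity in the exponents shows that, as long as one feature is badly resolved, a random trial has a definite chance of being far from the span. The basis must therefore soon resolve all Gaussians in a window. A separate argument, which uses no regularity theory, shows that such a basis also resolves the bound states.

\subsection{Our contributions}

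Throughout, the particle number $n$ is fixed, the pair potentials satisfy \eqref{eq:V}, and the states lie below the essential spectrum of their symmetry sector. The features have polynomial prefactors of a fixed degree, which can be zero for states that depend only on interparticle distances.

\begin{enumerate}[leftmargin=*]
\item \emph{Rates for the unmodified algorithm.}
Theorem~\ref{thm:fixed} gives almost sure rates for competitive selection with a fixed trial law. If $\ln\alpha_{ij}$ has a power-law density, the rate is stretched-exponential. No initial guess is needed, and no parameter is tuned to the accuracy.

\item \emph{Heavy tails are necessary.}
Theorem~\ref{thm:lower} gives lower bounds for absolute ground states of Coulomb systems with at most one clamped nucleus, such as helium. They have the same form as the upper bounds for a whole scale of trial laws. For these states, drawing the exponents or the widths $\alpha_{ij}^{-1/2}$ uniformly from a fixed interval gives at best algebraic convergence when $K$ is fixed.

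\item \emph{Small bases from growing windows.}
With log-uniform trials and a test for linear independence, the SVM reaches the error $e^{-cL}$ with $O(\cD_L)$ functions (Theorem~\ref{thm:window}). Here $\cD_L\lesssim L^{3n}$ is given in Table~\ref{tab:dim}. This is the order that \cite{MY} obtains, up to a logarithm, for \emph{analytic} targets in $3n$ variables. Theorem~\ref{thm:utility} treats the utility test for the lowest level, started below the next level.

\item \emph{Finite precision and complexity.}
A regularized Ritz problem needs only $O(L)$ correct digits in its matrix entries (Theorem~\ref{thm:precision}). The energies of a fixed Coulomb system with rational data are therefore polynomial-time computable real numbers (Corollary~\ref{cor:time}).
\end{enumerate}

\begin{table}[ht]
\centering\small
\caption{Almost sure energy error after $N$ rounds of best-of-$K$ selection, for large $N$. Here $m$ is the number of pairs and $d\le3n$ is given in Table~\ref{tab:dim}. The lower bounds need the hypotheses of Theorem~\ref{thm:lower}.}
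\label{tab:rates}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
Density of $\ln\alpha_{ij}$ & Upper bound & Lower bound\\
\midrule
$\propto e^{-|t|}$ & $N^{-c}$ & $N^{-C}$\\
$\propto e^{-|t|^\theta}$, $0<\theta<1$ & $\exp(-c(\ln N)^{1/\theta})$ & $\exp(-C(\ln N)^{1/\theta})$\\
$\propto(1+|t|)^{-s}$, $s>1$ & $\exp(-cN^{1/(d+smK)})$ & $\exp(-N^{1/(s-1)+o(1)})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}

\textbf{Random features.}
The analysis in \cite{MY} builds on the leverage-score estimates of Bach \cite{Bach}. Fu and Wang \cite{FW} obtain optimal Sobolev rates, up to logarithms, for independent sigmoidal features. These works do not allow selection. We take from \cite{Bach,MY} the use of a ridge problem to control the error and the coefficients together.

\textbf{Gaussian approximation of bound states.}
Root-exponential rates for one-electron, one-centre problems are due to Kutzelnigg \cite{Kutz}, Braess \cite{Braess}, and Bachmayr, Chen and Schneider \cite{BCS}. The closest many-electron work is that of Scholz and Yserentant \cite{SY}. They reach arbitrary algebraic orders, up to a small residual error, with Gauss--Hermite functions constructed from a smoothed eigenfunction. Our Lemma~\ref{lem:G} rests on their idea of expanding the potential and the free resolvent in Gaussians inside a Neumann series. Those results concern the existence of approximants. They do not show that a random search finds them.

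\textbf{Greedy selection.}
Canc\`es, Ehrlacher and Leli\`evre \cite{CEL} study greedy eigenvalue algorithms with exact optimization in each step. Determinant comparisons like Lemma~\ref{lem:volume} come from reduced basis theory \cite{DPW}. Cohen, Dahmen, DeVore and Nichols \cite{CDDN} combine random training sets with polynomial inequalities for a greedy method that maximizes the distance to the current space. The SVM selects by energy, which need not favour distant features. Our independence test is a ridge version of the approximate linear dependence test of \cite{EMM}.

Section~\ref{sec:abstract} gives the abstract selection estimate, and Section~\ref{sec:gauss} verifies its hypotheses for correlated Gaussians. Section~\ref{sec:svm} states the convergence theorems. Section~\ref{sec:precision} treats finite precision, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

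\subsection{Notation}
Hilbert spaces are complex, and forms are linear in the first argument. We write $L^2$ and $H^1$ for the spaces on $\R^{3n}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the order of a multi-index, or the volume of a set. The integer $L$ is an accuracy level and is always sufficiently large. Constants $c,C>0$ may depend on the Hamiltonian, the states, the prefactor degree and a fixed trial law. They never depend on $L$ or $N$.

\section{Random selection from analytic feature families}\label{sec:abstract}

\subsection{Cells and the ridge residual}
Let $X$ be a Hilbert space. Let $v\mapsto g_v\in X$ be a continuous feature map on a finite disjoint union of Borel subsets of $\R^m$. A \emph{basis} is a finite list $\Phi=(g_{v_1},\dots,g_{v_J})$, not necessarily independent, and $\Phi c=\sum_jc_jg_{v_j}$. For $\tau>0$ define the ridge residual
\begin{equation}\label{eq:ridge}
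\|u\|_\Phi^2:=\min_{c\in\mathbb C^J}\ \|u-\Phi c\|_X^2+\tau^4|c|^2 .
\end{equation}
This is a norm on $X$. It decreases when $\Phi$ grows, and $\dist(u,\spn\Phi)\le\|u\|_\Phi\le\|u\|_X$. A feature is \emph{new} if $\|g_v\|_\Phi>\tau$. This can be tested with one Cholesky step, since $\tau^4+\|g_v\|_\Phi^2$ is the next pivot of the Gram matrix shifted by $\tau^4I$.

\begin{assumption}\label{ass:cells}
Let $0<\tau\le1/e$ and $1\le B\le1/\tau$. There are finitely many boxes $\cC$ of positive volume in the parameter set, called cells, with the following properties.
\begin{enumerate}
\item[(a)] If $\cC$ has centre $v^0$ and half-sides $h_1,\dots,h_m$, then $g$ extends holomorphically from $\cC$ to the polydisc $\{|z_e-v^0_e|<(8m)^2h_e\}$, with norm at most $B$.
\item[(b)] The features in $\cC$ lie within distance $\tau^2$ of a subspace of dimension at most $r_\cC\ge1$. The sum $r:=\sum_\cC r_\cC$ satisfies $8r\le1/\tau$.
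\end{enumerate}
\end{assumption}

Put $\delta:=17m\sqrt{\tau B}$. We say that $\Phi$ \emph{resolves the cells} if $\|g_v\|_\Phi\le\delta$ for every $v$ in every cell.

\subsection{Main abstract estimate}
Start from a deterministic basis $\Phi_0$, which is empty unless stated otherwise. In round $t$, draw $K$ candidates from a law $\mu$, independently of each other and of the past. Append at most one of them to obtain $\Phi_t$. The choice may be any measurable function of the candidates and the past. Suppose that
\[
\mu(A)\ge p_\cC\,|A|/|\cC|\quad\text{for all Borel }A\subset\cC,
\qquad p:=\min_\cC p_\cC .
\]

\begin{theorem}\label{thm:abstract}
Under Assumption~\ref{ass:cells}, the following statements hold.

(1) Suppose that every round appends a candidate. Then $\Phi_N$ resolves the cells with probability at least
\[
1-\sum_\cC\exp\bigl(8r_\cC-\tfrac12N(p_\cC/2)^K\bigr).
\]

(2) Suppose that the selection is \emph{guarded}: a round appends a new candidate if there is one, and appends nothing otherwise. Suppose also that $\mu$-almost every $v$ lies in a cell or has $\|g_v\|_X\le\tau$. Then almost surely fewer than $8r$ features are ever appended. Moreover, $\Phi_N$ resolves the cells with probability at least $1-\exp(8r-N\min\{1,Kp\}/8)$.

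(3) Let $K=1$. Suppose that the first $t$ rounds determine a seminorm $\|\cdot\|_t\le\|\cdot\|_{\Phi_t}$. Suppose that round $t+1$ appends its candidate $v$ whenever $v$ lies in a cell and $\|g_v\|_t>\tau$. Then, with probability at least $1-\exp(8r-Np/4)$, there is $t<N$ such that $\|g_v\|_t\le\delta$ on all cells.
\end{theorem}

The proof is in Appendix~\ref{app:abstract}.

\begin{remark}
The number $r$ plays the role of an effective dimension. Parts (1) and (2) hold even for an adversarial choice, and their conclusion does not refer to a target. Part (3) is meant for rules that reject new features when they are useless for the target. The seminorm is then the pairing with the current residual.
\end{remark}

\section{Approximation of bound states by correlated Gaussian features}\label{sec:gauss}

\subsection{The Hamiltonian and the features}
Consider particles $x_1,\dots,x_n\in\R^3$ and distinct fixed centres $R_1=0,R_2,\dots,R_M$. Let $\cE$ be the set of particle--particle and particle--centre pairs. It has $m=n(n-1)/2+nM$ elements. Let $\rho_e(x)$ be the distance within the pair $e$. We study $H=T+V$, where
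\[
T=-\sum_{i=1}^n\mu_i\Delta_i-\mu_0\Bigl(\sum_{i=1}^n\nabla_i\Bigr)^2,
\qquad V=\sum_{e\in\cE}V_e(\rho_e).
\]
Here $\mu_1,\dots,\mu_n>0$ and $\mu_0\ge0$, with $\mu_0=0$ if $M\ge2$. The case $\mu_0>0$ describes $n+1$ moving particles in coordinates relative to one of them. We assume that there are real Radon measures $\nu_e$ and $\sigma\in[0,1)$ with
\begin{equation}\label{eq:V}
V_e(\rho)=\int_{[0,\infty)}e^{-t\rho^2}\,d\nu_e(t),\qquad
\int(1+t)^{-\sigma}\,d|\nu_e|(t)<\infty .
\end{equation}
The Coulomb potential $1/\rho$ corresponds to $d\nu=(\pi t)^{-1/2}dt$. Yukawa, exponential and Gaussian potentials also qualify. By \eqref{eq:V}, $\int e^{-t\rho^2}d|\nu_e|\le C(1+\rho^{-2\sigma})$. Hardy's inequality then shows that $V$ is infinitesimally form bounded with respect to $T$. Thus $H$ is defined by a closed form $\fa$ on $H^1$.

Let $P$ be an orthogonal projection that commutes with $H$, for example the one that imposes the Pauli principle. It is automatically bounded on $H^1$. We assume that the restriction of $H$ to $\operatorname{Ran}P$ has $k$ lowest eigenvalues $E_1\le\dots\le E_k$ below its essential spectrum. Let $\psi_1,\dots,\psi_k$ be orthonormal eigenfunctions.

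Fix an integer $q\ge0$. The features are
\[
g_v(x)=x^\beta e^{-Q_\alpha(x)},\qquad Q_\alpha=\sum_{e\in\cE}\alpha_e\rho_e^2,
\qquad v=(\beta,\alpha),\quad|\beta|\le q,\quad\alpha\in(0,\infty)^m .
\]
We write $E_i(\Phi)$ for the $i$th Ritz value of $H$ on $\spn P\Phi$, with the value $+\infty$ if this space has dimension less than $i$. At level $L$ we take $X=H^1$ and
\begin{equation}\label{eq:level}
\cW_L=\{(\beta,\alpha):\alpha\in[4^{-L},4^L]^m\},\qquad
B=4^{(n+q+2)L},\qquad\tau=4^{-(n+q+3)L}.
\end{equation}
In particular, $\delta=17m\,2^{-L}$.

\subsection{From features to bound states}

\begin{proposition}\label{prop:transfer}
There is $q_0$ such that the following holds for each $q\ge q_0$. Let $\|\cdot\|_*\le\|\cdot\|_{H^1}$ be a seminorm with $\|g_v\|_*\le\delta$ for all $v\in\cW_L$. Then, for every normalized eigenfunction $\psi\in\operatorname{Ran}P$ with eigenvalue at most $E_k$, there is $w\in H^1$ with
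\[
\|\psi-Pw\|_{H^1}+\|w\|_*\le Ce^{-cL}.
\]
One can take $q_0=0$ if these eigenfunctions are functions of the distances $\rho_e$ alone.
\end{proposition}

From now on we assume $q\ge q_0$. The value $q_0=0$ applies to the absolute ground state and to $S$ states of even parity. It applies to all states if the centres are not coplanar. Centres with $V_e=0$ may be added to arrange this.

\subsection{The effective dimension of a window}

\begin{table}[ht]
\centering\small
\caption{The number $d$ of internal coordinates and the effective dimension $\cD_L$.}
\label{tab:dim}
\begin{tabular}{llll}
\toprule
Centres & Particles & $d$ & $\cD_L$\\
\midrule
$M=1$ & $n=1$ & $1$ & $L^2$\\
$M=1$ & $n=2$ & $3$ & $L^4\ln L$\\
$M=1$ & $n\ge3$ & $3n-3$ & $L^{3n-2}$\\
$M\ge2$, collinear & $n=1$ & $2$ & $L^2\ln L$\\
$M\ge2$, collinear & $n\ge2$ & $3n-1$ & $L^{3n-1}$\\
not collinear & $n\ge1$ & $3n$ & $L^{3n}$\\
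\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:cells}
There are at most $CL^n$ explicit cells in $\cW_L$ that satisfy Assumption~\ref{ass:cells} with the values \eqref{eq:level} and have the following properties.
\begin{enumerate}
\item[(i)] Every $v\in\cW_L$ lies in a cell or has $\|g_v\|_{H^1}\le\tau$.
\item[(ii)] $L\le r_\cC\le CL^d$ for every cell, and $r\le C\cD_L$.
\item[(iii)] $|\cC|\ge c\prod_e\alpha_e$ for every $(\beta,\alpha)\in\cC$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:gauss}. The exponent in $\cD_L$ is linear in $n$, although there are about $n^2/2$ parameters. The reason is that a correlated Gaussian has only $n$ independent length scales, and widely separated scales interact weakly.

\section{Convergence of the stochastic variational method}\label{sec:svm}

We call a basis \emph{$L$-accurate} if
\begin{equation}\label{eq:accurate}
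0\le E_i(\Phi)-E_i\le Ce^{-cL},\qquad
\dist_{H^1}(\psi_i,\spn P\Phi)\le Ce^{-cL}\qquad(1\le i\le k),
\end{equation}
with the constants of Lemma~\ref{lem:ritz}. The proofs for this section are in Appendix~\ref{app:svm}.

\subsection{Competitive selection with a fixed trial law}
In this subsection $K$ is fixed, and constants may depend on it. Each round appends the candidate with the lowest energy, so $\Phi_N$ has $N$ elements. The results hold equally for any other rule that appends one of the $K$ candidates.

\begin{theorem}[Upper bounds]\label{thm:fixed}
Let $f$ be an even probability density on $\R$ that is positive and nonincreasing on $[0,\infty)$. Draw $\beta$ uniformly and each $\ln\alpha_e$ with density $f$, all independently. Almost surely, for all sufficiently large $L$, the basis $\Phi_N$ is $L$-accurate whenever
\[
N\ge CL^df(2L)^{-mK}.
\]
In particular, almost surely, for $1\le i\le k$ and all sufficiently large $N$,
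\[
E_i(\Phi_N)-E_i\le
\begin{cases}
\exp(-cN^{1/(d+smK)}),& f\propto(1+|t|)^{-s},\ s>1,\\
\exp(-c(\ln N)^{1/\theta}),& f\propto\exp(-|t|^\theta),\ 0<\theta\le1 .
\end{cases}
\]
\end{theorem}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $M=1$, $q=0$ and $V_e(\rho)=z_e/\rho$. Suppose that $E_1=\inf\operatorname{spec}H$ is an isolated eigenvalue of $H$. Let $P$ be the average over a group, possibly trivial, of permutations of identical particles. Then every basis $\Phi=(e^{-Q_{\alpha^{(j)}}})_j$ satisfies
\begin{equation}\label{eq:lower}
E_1(\Phi)-E_1\ge c\Bigl(1+\sum_j|\alpha^{(j)}|\Bigr)^{-C}.
\end{equation}
Consequently, almost surely and for all sufficiently large $N$,
\[
E_1(\Phi_N)-E_1\ge
\begin{cases}
\exp(-N^{1/(s-1)+o(1)}),& f\propto(1+|t|)^{-s},\ s>1,\\
\exp(-C(\ln N)^{1/\theta}),& f\propto\exp(-|t|^\theta),\ 0<\theta\le1,\\
N^{-C},&\text{any trial law with $\mathbb E|\alpha|^\eta<\infty$ for some $\eta>0$.}
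\end{cases}
\]
\end{theorem}

Both theorems apply, with $k=1$ and $q=0$, to the ground states of hydrogen and helium. For these states and $f\propto\exp(-|t|^\theta)$, the number of correct digits has the exact order $(\ln N)^{1/\theta}$.

\subsection{Growing windows}
The \emph{log-uniform law} on $\cW_L$ draws $\beta$ uniformly and each $\log_4\alpha_e$ uniformly from $[-L,L]$, all independently. Log-uniform exponents are used in current computations \cite{SpV}.

\begin{theorem}[Growing windows]\label{thm:window}
In each of the following cases, $\Phi_N$ resolves the cells and is $L$-accurate with probability at least $1-e^{-L}$.

(1) \emph{Guarded selection.} The trials are log-uniform, each round appends the best of its new candidates if there is one, and $N\ge C\cD_L\max\{1,L^m/K\}$. In this case $\Phi_N$ has at most $C\cD_L$ elements. The constants do not depend on $K$.

(2) \emph{Unguarded selection.} The trials are log-uniform, each round appends a candidate, and $N\ge C^KL^{d+mK}$.

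(3) \emph{No selection.} The basis consists of $N\ge C\cD_L$ independent samples from the law $\sum_\cC(r_\cC/r)\operatorname{Unif}(\cC)$.
\end{theorem}

Resolving the cells is a property of the basis alone. A basis selected for one state is therefore accurate for all masses, potentials and states covered by Section~\ref{sec:gauss}, provided they have the same centres and $q_0\le q$. Only the constants in \eqref{eq:accurate} change.

\subsection{The utility test}
The rule of \cite{VS} can reject new features, so it need not resolve the cells. It does, however, make the residual small against every feature.

\begin{theorem}[Utility test]\label{thm:utility}
Let $E^+$ be the infimum of the spectrum of $H$ in $\operatorname{Ran}P$ above $E_1$. Fix a starting basis with $E_1(\Phi_0)<E^+$, and let $0\le\varepsilon\le\tau^4$. In each round, draw one log-uniform candidate from $\cW_L$, and append it if and only if it lowers $E_1(\Phi)$ by more than $\varepsilon$. If $N\ge CL^m\cD_L$, then with probability at least $1-e^{-L}$,
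\[
0\le E_1(\Phi_N)-E_1\le Ce^{-cL}.
\]
The constants may depend on $\Phi_0$. The same conclusion holds if appended candidates must also be new. In that case at most $C\cD_L$ are appended.
\end{theorem}

\section{Finite precision and computational cost}\label{sec:precision}

Gaussian bases can be nearly dependent, and the Ritz problem is then sensitive to rounding. The ridge term in \eqref{eq:ridge} limits the damage. Fix $\lambda$ with $H+\lambda\ge1$, and define Hermitian matrices by
\[
c^*\mathbf Sc=\|P\Phi c\|_{L^2}^2,\qquad
c^*\mathbf Ac=\fa(P\Phi c,P\Phi c)+\lambda\|P\Phi c\|^2_{L^2}+\tau^4|c|^2 .
\]

\begin{theorem}\label{thm:precision}
Let $\Phi$ resolve the cells at level $L$. Let $\widetilde{\mathbf S}$ and $\widetilde{\mathbf A}$ be Hermitian matrices within $\tau^5$ of $\mathbf S$ and $\mathbf A$ in operator norm. Then $\widetilde{\mathbf A}$ is positive definite, and the $i$th largest eigenvalue $\tilde\xi_i$ of $\widetilde{\mathbf A}^{-1}\widetilde{\mathbf S}$ satisfies
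\[
|\tilde\xi_i^{-1}-\lambda-E_i|\le Ce^{-cL}\qquad(1\le i\le k).
\]
\end{theorem}

\begin{corollary}\label{cor:time}
Fix a Coulomb system with rational masses, charges and centres. Let $P$ be a rational linear combination of particle permutations. For each $i\le k$, there is a deterministic algorithm that computes $E_i$ to within $2^{-b}$ in a number of bit operations polynomial in $b$.
\end{corollary}

The algorithm contains constants that depend on the system, and the degree of the polynomial depends on $n$ and $M$. The proofs are in Appendix~\ref{app:precision}.

\section{Conclusion}\label{sec:conclusion}

The SVM converges at a stretched-exponential rate, despite Coulomb cusps and adaptive selection, when its trials reach every logarithmic scale with polynomial probability. For the ground states of Theorem~\ref{thm:lower}, a light-tailed trial law rules out such a rate, and no selection among a fixed number of candidates can compensate.

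Our constants are not uniform in $n$, and we do not claim that the stretched-exponential exponents are optimal. We do not know whether selection by energy has an exponent independent of $K$ without the independence test. Refinement sweeps that replace earlier basis functions are not covered.

\appendix

\section{Proofs for random selection}\label{app:abstract}

We use the multivariate Remez inequality of Brudnyi and Ganzburg \cite{BG}. If $\cC\subset\R^m$ is a convex body, $A\subset\cC$ is measurable, and $\pi$ is a real polynomial of degree at most $j$, then
\[
\sup_\cC|\pi|\le(4m|\cC|/|A|)^j\sup_A|\pi| .
\]

\begin{lemma}[Propagation of smallness]\label{lem:remez}
Let $\|\cdot\|_*\le\|\cdot\|_X$ be a seminorm, and put $j=\lfloor\ln(B/\tau)/(2\ln8m)\rfloor$. Suppose that $\|g_v\|_*\le\tau$ on a subset $A$ of a cell $\cC$. Suppose that either $|A|\ge|\cC|/2$, or $j\ge1$ and $A$ is the grid that divides each side of $\cC$ into $2mj^2$ equal parts. Then $\|g_v\|_*\le\delta$ on $\cC$.
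\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, it suffices to bound $F(v)=\operatorname{Re}\ell(g_v)$ for linear functionals with $|\ell|\le\|\cdot\|_*$. Apply Cauchy's estimate on complex lines through the centre of $\cC$. It shows that the homogeneous Taylor term of degree $i$ is at most $B(8m)^{-2i}$ on $\cC$. The Taylor polynomial $\pi$ of degree $j$ therefore satisfies $|F-\pi|\le B(8m)^{-2j}$ on $\cC$.

In both cases $\sup_\cC|\pi|\le(8m)^j\sup_A|\pi|$. In the first case this is the Remez inequality. In the second, rescale $\cC$ to $[-1,1]^m$. Markov's inequality $|\partial_e\pi|\le j^2\sup_\cC|\pi|$ then gives even $\sup_\cC|\pi|\le2\sup_A|\pi|$. Hence
\[
\sup_\cC|F|\le(8m)^j\tau+2B(8m)^{-j}\le(1+16m)\sqrt{\tau B}\le\delta.\qedhere
\]
\end{proof}

\begin{lemma}[Few features are new]\label{lem:volume}
Let $f_1,\dots,f_J\in X$ have norm at most $B$ and lie within $\tau^2$ of a subspace of dimension at most $r'$, where $1\le r'\le r$. If $\|f_j\|_{(f_1,\dots,f_{j-1})}>\tau$ for all $j$, then $J<8r'$.
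\end{lemma}

\begin{proof}
Otherwise we may assume $J=8r'\le1/\tau$. Let $\mathbf G$ be the Gram matrix. Successive Schur complements give
\[
\det(I+\tau^{-4}\mathbf G)=\prod_{j=1}^J\bigl(1+\tau^{-4}\|f_j\|^2_{(f_1,\dots,f_{j-1})}\bigr)>\tau^{-2J}.
\]
The $r'$ largest eigenvalues of $\mathbf G$ are at most $JB^2\le\tau^{-3}$. By the Eckart--Young theorem, the others have sum at most $J\tau^4$. The determinant is therefore at most $(1+\tau^{-7})^{r'}e^J\le\tau^{-8r'-J}=\tau^{-2J}$. This is a contradiction.
\end{proof}

\begin{lemma}[Counting rounds]\label{lem:count}
Consider a process in which each round may be a success, and at most $J$ successes can occur. Suppose that, until a certain goal is first reached, each round is a success with conditional probability at least $\pi_0$ given the past. Then the probability that the goal is reached at none of the times $0,\dots,N-1$ is at most $\exp(J-\pi_0N/2)$.
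\end{lemma}

\begin{proof}
Let $S_t$ count the successes in the first $t$ rounds. Let $A_t$ be the event that the goal is not reached by time $t$. Conditioning on the first $t$ rounds gives
\[
\mathbb E[e^{-S_{t+1}}1_{A_t}]\le\bigl(1-\pi_0(1-e^{-1})\bigr)\mathbb E[e^{-S_t}1_{A_t}]\le e^{-\pi_0/2}\,\mathbb E[e^{-S_t}1_{A_{t-1}}],
\]
where $A_{-1}$ is the whole space. Iterate this inequality and use $S_N\le J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abstract}]
Call a cell \emph{saturated} if at most half of its volume consists of new features. A saturated cell stays saturated. If all cells are saturated, then $\Phi$ resolves the cells by Lemma~\ref{lem:remez}. A feature that is new for $\Phi_t$ is also new for every sublist of $\Phi_t$. Thus Lemma~\ref{lem:volume} applies to any sequence of features from the cells that were new when they were appended.

(1) Fix $\cC$, and let the goal be its saturation. A round is a success if it appends a new feature from $\cC$. There are fewer than $8r_\cC$ successes. Before saturation, all $K$ candidates are new features from $\cC$ with probability at least $(p_\cC/2)^K$. Any choice is then a success. Apply Lemma~\ref{lem:count} and sum over the cells.

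(2) Almost surely every new candidate lies in a cell. Lemma~\ref{lem:volume}, applied with the sum of the subspaces of all cells, shows that fewer than $8r$ features are appended. Let the goal be the saturation of all cells, and call a round a success if it appends a feature. Before the goal is reached, this has probability at least $1-(1-p/2)^K\ge\min\{1,Kp\}/4$. Apply Lemma~\ref{lem:count}.

(3) Let the goal at time $t$ be that $\|g_v\|_t\le\delta$ on all cells. If it fails, Lemma~\ref{lem:remez} gives a cell in which $\|g_v\|_t>\tau$ on more than half of the volume. The next candidate falls in this set with probability at least $p/2$. It is then appended, and it is new because $\|\cdot\|_t\le\|\cdot\|_{\Phi_t}$. Fewer than $8r$ new features from the cells can be appended, so Lemma~\ref{lem:count} applies.
\end{proof}

\section{Proofs for correlated Gaussian features}\label{app:gauss}

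\subsection{Proof of Proposition~\ref{prop:transfer}}
In this subsection we allow $\alpha\in[0,\infty)^m$. Write the quadratic part of $Q_\alpha$ as $\sum_{i,j}A_{ij}\,x_i\cdot x_j$, where $A=A(\alpha)$ is symmetric. Let $\mathcal A$ be the set of $\alpha$ for which $A$ is positive definite. Put $\varpi(\alpha)=\|A^{-1}\|$. This quantity does not increase when an exponent increases.

\begin{lemma}\label{lem:norm}
For every polynomial $\pi$ and all $\alpha\in\mathcal A$,
\[
\|\pi e^{-Q_\alpha}\|_{H^1}\le C_\pi\,e^{\varpi(\alpha)}(1+|\alpha|)^{-1/4}.
\]
\end{lemma}

\begin{proof}
Projecting all particles onto the convex hull of the centres increases no distance $\rho_e$. The unique minimizer $x^*$ of $Q=Q_\alpha$ therefore satisfies $|x^*|\le C$. Since $Q(x^*)\ge0$, we have $|x-x^*|^2\le\varpi Q$ and $|\nabla Q|^2\le4\|A\|Q$. It follows that
\[
|\pi e^{-Q}|+|\nabla(\pi e^{-Q})|\le C_\pi(1+\varpi)^{(\deg\pi)/2}(1+\|A\|)^{1/2}e^{-Q/2}.
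\]
Moreover, $\int e^{-Q}\le C(\det A)^{-3/2}$ and $(\det A)^{-1}\le(1+\varpi)^n/(1+\|A\|)$. The claim follows because $\|A\|\ge\max_e\alpha_e$.
\end{proof}

Let $\cB$ be the closed absolutely convex hull in $H^1$ of the functions
\[
e^{-\varpi(\alpha)}x^\beta e^{-Q_\alpha},\qquad|\beta|\le q,\quad\alpha\in\mathcal A .
\]
By Lemma~\ref{lem:norm}, $\cB$ is bounded.

\begin{lemma}\label{lem:heat}
There is $b>0$ such that, for all $s>0$, $e\in\cE$, $|\beta|\le q$ and $\alpha\in\mathcal A$,
\[
e^{-sT}(x^\beta e^{-Q_\alpha})\in Ce^{bs}(1+cs\alpha_e)^{-3/2}e^{\varpi(\alpha)}\cB .
\]
\end{lemma}

\begin{proof}
We use the star--mesh identity. For points $p_l\in\R^3$ and weights $a_l\ge0$ with sum $a>0$ and weighted mean $\bar p$,
\begin{equation}\label{eq:star}
\sum_la_l|y-p_l|^2=a|y-\bar p|^2+a^{-1}\sum_{l<l'}a_la_{l'}|p_l-p_{l'}|^2 .
\end{equation}
The operator $e^{s\mu_i\Delta_i}$ replaces $x_i$ by $y$ and integrates against $(a_0/\pi)^{3/2}e^{-a_0|y-x_i|^2}$, where $a_0=1/(4\mu_is)$. Apply it to $Ye^{-Q_\alpha}$, where $Y$ is a polynomial of degree at most $q$. Use \eqref{eq:star} with the point $x_i$ of weight $a_0$, and with the other particles and the centres weighted by their exponents with particle $i$. The result is
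\[
\kappa\,(a_0/a)^{3/2}\,Y'e^{-Q_{\alpha'}},\qquad\alpha'\in[0,\infty)^m .
\]
The factor $\kappa\in(0,1]$ collects the centre--centre terms. The polynomial $Y'$ is the expectation of $Y$ with $x_i$ replaced by $\bar p+Z$, where $Z$ is a centred Gaussian vector with covariance $(2a)^{-1}I\le2\mu_isI$. Thus $\deg Y'\le q$, and the sum of the absolute coefficients grows by a factor at most $C(1+s)^{q/2}$.

If $\mu_0>0$, the remaining factor of $e^{-sT}$ shifts all particles by $-y$ and integrates against a centred Gaussian in $y$. Identity \eqref{eq:star} applies with the points $R_1=0,x_1,\dots,x_n$ and gives a result of the same form.

The factors of $e^{-sT}$ commute, so we may begin with a particle $i$ in the pair $e$. In that step $a/a_0\ge1+4\mu_is\alpha_e$, and in the other steps $a/a_0\ge1$. The final exponent $\alpha'$ does not depend on $Y$. Taking $Y=1$ and Fourier transforms gives
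\[
A(\alpha')^{-1}=A(\alpha)^{-1}+4s\Lambda,\qquad\Lambda_{ij}=\mu_i\delta_{ij}+\mu_0 .
\]
Hence $\alpha'\in\mathcal A$ and $\varpi(\alpha')\le\varpi(\alpha)+4s\|\Lambda\|$. The lemma follows with $b=4\|\Lambda\|+1$.
\end{proof}

\begin{lemma}\label{lem:G}
For sufficiently large $\lambda_0$, the resolvent $G=(H+\lambda_0)^{-1}$ satisfies $0\le G\le1$ and $G\cB\subset\cB$.
\end{lemma}

\begin{proof}
Take $\lambda_0\ge b+2$ so large that $|V|\le\frac12(T+\lambda_0)$ as forms. Then $0\le G\le1$. With $G_0=(T+\lambda_0)^{-1}$, the series $G=\sum_{j\ge0}(-G_0V)^jG_0$ converges in the operator norm of $H^1$.

Integrating Lemma~\ref{lem:heat} against $e^{-\lambda_0s}$ gives, for every $e\in\cE$,
\[
G_0(x^\beta e^{-Q_\alpha})\in C(\lambda_0-b+\alpha_e)^{-1}e^{\varpi(\alpha)}\cB .
\]
Multiplication by $e^{-t\rho_e^2}$ raises $\alpha_e$ by $t$ and does not increase $\varpi$. We may integrate in $t$ under $G_0$, by Fubini's theorem and the bound following \eqref{eq:V}. Therefore
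\[
G_0V\cB\subset\Bigl(C\sum_e\int\frac{d|\nu_e|(t)}{\lambda_0-b+t}\Bigr)\cB .
\]
The factor tends to zero as $\lambda_0\to\infty$, by dominated convergence. For large $\lambda_0$, both $G_0$ and $G_0V$ thus map $\cB$ into $\frac12\cB$. Summing the series finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
\emph{Step 1: $\|u\|_*\le C2^{-L/2}$ for $u\in\cB$.}
It suffices to check the generators of $\cB$. If some $\alpha_e$ exceeds $4^L$, the bound follows from Lemma~\ref{lem:norm}. Otherwise put $\alpha_e^+=\max\{\alpha_e,4^{-L}\}$, so that $(\beta,\alpha^+)\in\cW_L$. Integrate along the segment from $\alpha$ to $\alpha^+$, and apply Lemma~\ref{lem:norm} to the polynomials $\rho_e^2x^\beta$. This gives
\[
\|x^\beta e^{-Q_\alpha}\|_*\le\delta+C4^{-L}e^{\varpi(\alpha)} .
\]

\emph{Step 2: a starting vector.}
Let $E\le E_k$ be the eigenvalue of $\psi$. Let $\Pi$ be the orthogonal projection onto its eigenspace in $\operatorname{Ran}P$, which has finite dimension. Polynomials times $e^{-|x|^2}$ are dense in $L^2$, so $\Pi$ maps them onto $\operatorname{Ran}\Pi$. The same is then true for polynomials of some bounded degree $q_0$. Since $|x|^2=Q_\alpha$ for some $\alpha\in\mathcal A$, we get $\psi=\Pi f$ with $f\in C\cB$.

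Now suppose that the eigenfunctions depend only on the distances. The span of the functions $e^{-Q_\alpha}$, $\alpha\in(0,\infty)^m$, is an algebra. By the Stone--Weierstrass theorem, it uniformly approximates $e^{Q_{(1,\dots,1)}}h$ for every continuous, compactly supported function $h$ of the distances. Multiplying by $e^{-Q_{(1,\dots,1)}}$ shows that it approximates $h$ in $L^2$. Its closure therefore contains $\operatorname{Ran}\Pi$, and $q_0=0$ suffices.

\emph{Step 3: a polynomial filter.}
Put $\xi=(E+\lambda_0)^{-1}\in(0,1]$ and $F=I-(G-\xi)^2$. Lemma~\ref{lem:G} gives $F\cB\subset5\cB$. The operator $F$ is the identity on $\operatorname{Ran}\Pi$. Since $E$ is isolated, $0\le F\le e^{-c}$ on the orthogonal complement of $\operatorname{Ran}\Pi$ in $\operatorname{Ran}P$.

Let $j=\lfloor L/10\rfloor$ and $w=\xi^{-1}GF^jf$. Then
\[
Pw-\psi=\xi^{-1}GF^j(Pf-\Pi f).
\]
This has $H^1$ norm at most $Ce^{-cj}$, because $G:L^2\to H^1$ is bounded. Step 1 gives $\|w\|_*\le C5^j2^{-L/2}\le Ce^{-cL}$.
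\end{proof}

\subsection{Proof of Proposition~\ref{prop:cells}}

\emph{Step 1: boxes.}
Regard particles and centres as vertices, and $\cE$ as a set of edges. Choose a forest $\mathcal T\subset\cE$ in which each particle is connected to exactly one centre. It has $n$ edges. Give each $f\in\mathcal T$ a level $j_f\in\{1-L,\dots,L\}$. If $M\ge2$, let $R_*$ be the smallest distance between centres, and let $j_0$ be the least integer with
\[
4^{j_0}\ge6(n+1)(n+q+3)L/R_*^2 .
\]

If the ends of $e\in\cE$ lie in the same tree, the \emph{route} of $e$ is the path between them. Otherwise it consists of the two paths to their centres and the symbol $0$. Let $\omega_e$ be the minimum of $4^{j_a}$ over the elements $a$ of the route. Define a box by
\begin{equation}\label{eq:box}
\omega_e/4\le\alpha_e\le\omega_e\quad(e\in\mathcal T),\qquad
4^{-L}\le\alpha_e\le\omega_e\quad(e\notin\mathcal T).
\end{equation}
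Its sides have length at least $3\omega_e/4$. We obtain the cells by dividing each side into $J_0$ equal parts and attaching each $\beta$. The constant $J_0$ is chosen in Step 3. There are at most $CL^n$ cells, and (iii) holds.

\emph{Step 2: covering.}
Let $Q$ be a complex quadratic polynomial with coefficients of size $O(4^L)$, and suppose that $\operatorname{Re}Q\ge\frac124^{-L}|x|^2-\frac L2+a$. Direct integration gives
\begin{equation}\label{eq:crude}
\|x^\beta e^{-Q}\|_{H^1}\le Ce^{-a}e^{L/2}4^L2^{(q+1+3n/2)L}\le e^{-a}B .
\end{equation}
On the window we have $Q_\alpha\ge4^{-L}|x|^2$.

Suppose that two centres are joined by a path on which all $\alpha_e>4^{j_0}$. We may assume that it has at most $n+1$ edges. Then $Q_\alpha\ge4^{j_0}R_*^2/(n+1)\ge6(n+q+3)L$ everywhere. Estimate \eqref{eq:crude} with $a=3(n+q+3)L$ gives $\|g_v\|_{H^1}\le\tau^2B\le\tau$.

If there is no such path, join all pairs of centres by edges of weight $4^{j_0}$, and give each $e\in\cE$ the weight $\alpha_e$. Build a maximum spanning tree by Kruskal's algorithm, preferring centre--centre edges in ties. The tree contains $M-1$ centre--centre edges, and the remaining edges form a forest $\mathcal T$ as in Step 1. In a maximum spanning tree, $\alpha_e$ is at most every weight on the tree path between the ends of $e$. Choose the levels so that $4^{j_f-1}\le\alpha_f\le4^{j_f}$. Then $\alpha$ satisfies \eqref{eq:box}, which proves (i).

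\emph{Step 3: analyticity.}
We attach vectors to a finite set of \emph{sites}. Each $f\in\mathcal T$ is a site of level $j_f$, and $z_f$ is $2^{j_f}$ times the difference of the positions of its ends. If $M\ge2$, we add \emph{frame sites} of level $j_0$. For collinear centres there is one, whose vector is $2^{j_0}$ times a unit vector along their line. Otherwise there are three, whose vectors are $2^{j_0}$ times the coordinate vectors.

Following the route of $e$, we can write the difference of its ends as $\sum_ac_{ea}2^{-j_a}z_a$. The constants satisfy $|c_{ea}|\le C$, and $c_{ea}\ne0$ only if $\omega_e\le4^{j_a}$. Hence
\begin{equation}\label{eq:decay}
\omega_e\rho_e^2=\sum_{a,b}D_{eab}\,z_a\cdot z_b,\qquad|D_{eab}|\le C2^{-|j_a-j_b|}.
\end{equation}
Let $\alpha'$ be the centre of a cell. For complex $\zeta_e$ and $t$, define
\[
Q_{\zeta,t}=Q_{\alpha'}+\sum_e\frac{\zeta_e}{\omega_e}\sum_{a,b}t^{1+|j_a-j_b|}D_{eab}\,z_a\cdot z_b .
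\]
Then $Q_{\zeta,1}=Q_{\alpha'+\zeta}$. By \eqref{eq:box}, $\sum_a|z_a|^2\le C(Q_{\alpha'}+L)$. By \eqref{eq:decay}, there is therefore a constant $h>0$ such that
\[
|Q_{\zeta,t}-Q_{\alpha'}|\le\tfrac12(Q_{\alpha'}+L)\qquad\text{for }|\zeta_e|<h\omega_e,\ |t|<2 .
\]
On this polydisc, $x^\beta e^{-Q_{\zeta,t}}$ is a holomorphic function with values in $H^1$. By \eqref{eq:crude}, its norm is at most $B$. Choosing $J_0\ge(8m)^2/h$ gives Assumption~\ref{ass:cells}(a).

\emph{Step 4: the dimension of a cell.}
Truncate the Taylor series in $t$ after order $J=\lceil\log_2(B/\tau^2)\rceil$, and put $t=1$. Note that $J$ is of order $L$. The error is at most $2^{-J}B\le\tau^2$. The truncated series is $x^\beta e^{-Q_{\alpha'}}$ times a linear combination of the functions
\begin{equation}\label{eq:monomials}
\prod_{a\le b}(z_a\cdot z_b)^{k_{ab}},\qquad\sum_{a\le b}k_{ab}(1+|j_a-j_b|)\le J .
\end{equation}
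We bound the dimension of their span.

Number the sites $1,\dots,n'$ by nondecreasing level, with the frame sites consecutive. Put $\gamma_i=j_{i+1}-j_i$, and write $z_a=|z_a|u_a$ with unit vectors $u_a$. Let $\mathbf e$ be the third coordinate vector. Let $Z(\varphi)$ and $Y(\vartheta)$ be the rotations about the third and second axes. Choose a rotation $U_1$ with $U_1\mathbf e=u_1$. Then choose angles successively so that $U_{i+1}=U_iZ(\varphi_i)Y(\vartheta_i)$ maps $\mathbf e$ to $u_{i+1}$. For $a<b$,
\[
u_a\cdot u_b=\mathbf e\cdot Y(\vartheta_a)Z(\varphi_{a+1})Y(\vartheta_{a+1})\cdots Z(\varphi_{b-1})Y(\vartheta_{b-1})\mathbf e .
\]
This is a trigonometric polynomial of degree at most one in each $\vartheta_i$ with $a\le i<b$ and each $\varphi_i$ with $a<i<b$. It does not involve the other angles. Each function \eqref{eq:monomials} therefore has degree at most
\[
2J\ \text{ in }|z_a|,\qquad\frac J{1+\gamma_i}\ \text{ in }\vartheta_i\ \ (1\le i<n'),\qquad\frac J{1+\gamma_{i-1}+\gamma_i}\ \text{ in }\varphi_i\ \ (1<i<n').
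\]

The lengths of the frame vectors are constant. If there are three frame sites, the two angles $\vartheta_i$ between them can be taken as $\pi/2$. The angle $\varphi_i$ at the middle frame site then has $\cos\varphi_i=0$, so it takes at most two values. Call all other variables \emph{free}. Their number is the value $d$ in Table~\ref{tab:dim}.

Since $\sum_i\gamma_i\le2L$, all the degree bounds above are at least a positive constant. The dimension is thus at most $C$ times the product of the degree bounds of the free variables. This product is at least $cL$. If $n'\ge3$, each nonzero gap $\gamma_i$ occurs in the bound for one free $\vartheta$ and at least one free $\varphi$. Using $1+\gamma+\gamma'\ge\sqrt{(1+\gamma)(1+\gamma')}$, we may therefore take
\[
r_\cC=\Bigl\lceil CL^d\prod_{i<n'}(1+\gamma_i)^{-\kappa}\Bigr\rceil,\qquad
\kappa=\begin{cases}1,&n'\le2,\\3/2,&n'\ge3 .\end{cases}
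\]
For $C$ large enough, this also gives $r_\cC\ge L$.

\emph{Step 5: summation.}
If $M\ge2$, the order of the sites and the gaps determine all levels, because $j_0$ is fixed. If $M=1$, there are in addition at most $2L$ choices for the lowest level. The sum of $(1+\gamma)^{-\kappa}$ over $0\le\gamma\le2L$ is bounded for $\kappa=3/2$, and it is $O(\ln L)$ for $\kappa=1$. Hence $r$ is at most $CL^d$, times $L$ if $M=1$, and times $\ln L$ if $n'=2$. This is $C\cD_L$, and in particular $8r\le1/\tau$. Thus (ii) and Assumption~\ref{ass:cells}(b) hold. \qed

\section{Proofs for the stochastic variational method}\label{app:svm}

Define the regularized Ritz values by
\[
E_i^\tau(\Phi)=\inf_{\dim W=i}\ \sup_{0\ne c\in W}\frac{\fa(P\Phi c,P\Phi c)+\tau^4|c|^2}{\|P\Phi c\|_{L^2}^2}.
\]
Here $W$ ranges over subspaces of coefficient vectors, and the quotient is $+\infty$ if its denominator vanishes.

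\begin{lemma}\label{lem:ritz}
If $\Phi$ resolves the cells at level $L$, then \eqref{eq:accurate} holds, and
\[
E_i\le E_i(\Phi)\le E_i^\tau(\Phi)\le E_i+Ce^{-cL}\qquad(1\le i\le k).
\]
\end{lemma}

\begin{proof}
By Proposition~\ref{prop:cells}(i), $\|g_v\|_\Phi\le\delta$ on all of $\cW_L$. Proposition~\ref{prop:transfer} and \eqref{eq:ridge} give vectors $c^{(l)}$ with
\[
\|\psi_l-P\Phi c^{(l)}\|_{H^1}+\tau^2|c^{(l)}|\le Ce^{-cL}\qquad(1\le l\le k).
\]
Let $c=\sum_{l\le i}a_lc^{(l)}$ with $|a|=1$. The numerator of the quotient is $\sum_l|a_l|^2E_l+O(e^{-cL})$, and the denominator is $1+O(e^{-cL})$. In particular, $c^{(1)},\dots,c^{(i)}$ are independent. This proves the upper bound. The other inequalities follow from the min--max principle.
\end{proof}

Suppose that $\beta$ is uniform and that $(\ln\alpha_e)_e$ has density at least $f_0$ on the window. Then $\alpha$ has density at least $f_0/\prod_e\alpha_e$ there. Proposition~\ref{prop:cells}(iii) gives
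\begin{equation}\label{eq:p}
p\ge cf_0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The algorithm does not involve $\tau$, so we may analyse the same run at every level $L$. By \eqref{eq:p}, $p\ge cf(2L)^m$. Put $N_L=\lceil C'L^df(2L)^{-mK}\rceil$. Apply Theorem~\ref{thm:abstract}(1) with Proposition~\ref{prop:cells}(ii). The probability that $\Phi_{N_L}$ fails to resolve the cells is at most
\[
CL^n\exp(CL^d-cC'L^d)\le e^{-L}
\]
for large $C'$. The Borel--Cantelli lemma and Lemma~\ref{lem:ritz} prove the first claim, since accuracy persists when the basis grows. For the two densities, $N_L\le CL^{d+smK}$ and $N_L\le\exp(CL^\theta)$, respectively. Take the largest $L$ with $N_L\le N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: the cusp.}
We use the exponential factor of \cite{HHS}. Write $\rho_e=|\sum_ib_{ei}x_i|$, so that $T\rho_e=-2(b_e^\top\Lambda b_e)/\rho_e$. The function
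\[
F=\sum_e\frac{z_e\rho_e}{2\,b_e^\top\Lambda b_e}
\]
satisfies $TF=-V$. It is even, Lipschitz and homogeneous of degree one. It is not zero, because $V\ne0$. For a ground state $\psi$, the function $\phi=e^{-F}\psi$ solves
\[
T\phi-2\nabla F\cdot\Lambda\nabla\phi-(\nabla F\cdot\Lambda\nabla F+E_1)\phi=0 .
\]
The lower-order coefficients are bounded. Interior $W^{2,p}$ regularity gives $\phi\in C^1$, and Harnack's inequality shows that a nonzero solution $\phi\ge0$ is positive \cite[Chapters 8 and 9]{GT}.

If $\psi$ is a real ground state, then so is $|\psi|$. Hence real ground states never vanish, and $E_1$ is simple. Normalize $\psi>0$. Then
\[
\psi(2x)-\psi(x)=\psi(0)F(x)+\nabla\phi(0)\cdot x+o(|x|).
\]
The even part of the leading term is not zero. For small $h$, on the ball $B_h$ of radius $h$ about the origin, we obtain
\begin{equation}\label{eq:cusp}
\|\psi(2\,\cdot)-\psi\|_{L^2(B_h)}\ge ch^{1+3n/2}.
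\end{equation}

\emph{Step 2: a Markov inequality.}
Let $W$ be the span in $L^2(0,\infty)$ of functions $e^{-a_js}$, with distinct $a_j>0$ and $\sum_ja_j\le S$. We claim that $\|y'\|_2\le2S\|y\|_2$ for $y\in W$. This is an $L^2$ form of Newman's inequality \cite{BEZ}, and we include a proof.

Let $D$ be differentiation on $W$. The identity $2\operatorname{Re}\langle Dy,y\rangle=-|y(0)|^2$ shows that $D+D^*$ has rank one. Its trace is $-2\sum_ja_j$. In a suitable orthonormal basis, $D$ is triangular with real diagonal. Thus $\|D\|\le\|D\|_{\rm HS}\le\|D+D^*\|_{\rm HS}\le2S$, as claimed.

It follows that $\|y\|_\infty^2\le2\|y\|_2\|y'\|_2\le4S\|y\|_2^2$. The interval $(0,1/(8S))$ therefore carries at most half of $\|y\|_2^2$. With $\nu=3n/2-1$, we obtain
\begin{equation}\label{eq:markov}
\|y'\|_\infty^2\le16S^3\|y\|_2^2\le CS^{3+\nu}\int_0^\infty|y(s)|^2s^\nu\,ds .
\end{equation}

\emph{Step 3: comparison.}
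Let $u\in\spn P\Phi$ with $\|u\|_{L^2}\le1$. For each unit vector $\omega\in\R^{3n}$, the function $y_\omega(s)=u(\sqrt s\,\omega)$ is an exponential sum as in Step 2, with $S=C(1+\sum_j|\alpha^{(j)}|)$. For $x=|x|\omega$ we have $|u(2x)-u(x)|\le3|x|^2\|y'_\omega\|_\infty$. Integrating \eqref{eq:markov} over $\omega$ gives
\[
\|u(2\,\cdot)-u\|_{L^2(B_h)}\le CS^{(3+\nu)/2}h^{2+3n/2}.
\]
Compare this with \eqref{eq:cusp} for $h=c'S^{-(3+\nu)/2}$, where $c'$ is small. We obtain $\|\psi-u\|_{L^2}\ge cS^{-C}$.

Now let $u_1$ be a normalized lowest Ritz vector, and take $u=\langle\psi,u_1\rangle u_1$. The spectral gap gives
\[
E_1(\Phi)-E_1\ge c\bigl(1-|\langle\psi,u_1\rangle|^2\bigr)=c\|\psi-u\|_{L^2}^2 .
\]
This proves \eqref{eq:lower}.

\emph{Step 4: the trial laws.}
In the three cases, let $t_N$ be $N^{1/(s-1)+\epsilon}$, $(3\ln N)^{1/\theta}$ and $(2/\eta)\ln N$, respectively, where $\epsilon>0$ is arbitrary. The probability that some candidate in round $N$ has $\max_e\ln\alpha_e>t_N$ is summable in $N$. Almost surely, for large $N$, all exponents in $\Phi_N$ are therefore at most $e^{t_N}$. Insert this in \eqref{eq:lower}.
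\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:window}]
For the log-uniform law, \eqref{eq:p} gives $p\ge cL^{-m}$. Cases (1) and (2) follow from parts (2) and (1) of Theorem~\ref{thm:abstract}, respectively, together with Proposition~\ref{prop:cells}. In case (3), apply Theorem~\ref{thm:abstract}(1) with $K=1$ and $p_\cC=r_\cC/r$. For $N\ge40r$, the failure probability is at most $\sum_\cC e^{-2r_\cC}\le CL^ne^{-2L}\le e^{-L}$. In every case, Lemma~\ref{lem:ritz} gives the accuracy.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
At time $t$, let $u$ be a normalized Ritz vector for $E=E_1(\Phi_t)$. Define
\[
\fr(w)=\fa(w,u)-E\langle w,u\rangle .
\]
Then $\fr(Pw)=\fr(w)$, and $\fr$ vanishes on $\spn\Phi_t$. Since $E_1\le E\le E_1(\Phi_0)$, the norm of $\fr$ on $H^1$ is at most a constant $C_0$. The seminorm $\|w\|_t:=|\fr(w)|/C_0$ therefore satisfies
\[
\|w\|_t\le\dist(w,\spn\Phi_t)\le\|w\|_{\Phi_t}.
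\]

Let $g$ be a feature from a cell with $\|g\|_t>\tau$. Then $g$ is new, and $\|g\|_{H^1}\le B$. For $w=u+zPg$,
\[
\fa(w,w)-E\|w\|_{L^2}^2\le2\operatorname{Re}\bigl(z\,\fr(g)\bigr)+C_1B^2|z|^2 .
\]
Take $z=-\overline{\fr(g)}/(C_1B^2)$. The right side equals $-|\fr(g)|^2/(C_1B^2)$, and $\|w\|_{L^2}\le1+C_0/C_1$. Thus $g$ lowers the energy by at least $c\tau^2/B^2=c16^L\tau^4>\varepsilon$, and it is appended.

Theorem~\ref{thm:abstract}(3) now applies. With probability at least $1-e^{-L}$, there is $t<N$ such that $\|g_v\|_t\le\delta$ on all cells, and hence on $\cW_L$. At this time, Proposition~\ref{prop:transfer} gives
\[
(E-E_1)|\langle\psi,u\rangle|=|\fr(\psi)|\le Ce^{-cL}
\]
for every normalized eigenfunction $\psi\in\operatorname{Ran}P$ with eigenvalue $E_1$.

Let $\Pi$ be the projection onto this eigenspace. The spectral theorem and $E\le E_1(\Phi_0)<E^+$ give $\|\Pi u\|_{L^2}\ge c$. Taking $\psi=\Pi u/\|\Pi u\|_{L^2}$, we obtain $E_1(\Phi_N)-E_1\le E-E_1\le Ce^{-cL}$. If only new candidates are appended, Lemma~\ref{lem:volume} bounds their number by $8r$.
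\end{proof}

\section{Proofs for finite precision and cost}\label{app:precision}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
The $i$th largest eigenvalue of $\mathbf A^{-1}\mathbf S$ is $\xi_i=(E_i^\tau(\Phi)+\lambda)^{-1}$. By Lemma~\ref{lem:ritz}, $\xi_i\ge c$ for $i\le k$. We have $0\le\mathbf S\le\mathbf A$ and $\mathbf A\ge\tau^4I$. Each perturbation therefore changes its quadratic form by at most $\tau\,c^*\mathbf Ac$. Hence $\widetilde{\mathbf A}$ is positive definite, and the quotient $c^*\mathbf Sc/c^*\mathbf Ac$ changes by at most $2\tau/(1-\tau)$. The min--max principle gives $|\tilde\xi_i-\xi_i|\le4\tau$. Lemma~\ref{lem:ritz} finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:time}]
Let $L$ be a sufficiently large fixed multiple of $b$, and let $\lambda$ be an integer. Let $\Phi$ consist of the grids of Lemma~\ref{lem:remez} in all cells. It has polynomially many elements, and their exponents are rational numbers with $O(L)$ bits. Each $g\in\Phi$ has $\|g\|_\Phi\le\tau^2$, so $\Phi$ resolves the cells.

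Each matrix entry is a sum of a bounded number of integrals. Each integrand is a polynomial of bounded degree times a Gaussian, possibly divided by one distance $\rho_e$. All coefficients are rational with $O(L)$ bits. The integrals without $1/\rho_e$ are evaluated by completing the square. In the others, we integrate out all variables except the vector $y$ of the pair $e$. What remains is a combination of derivatives in $z$ of
\[
\int_{\R^3}\frac{e^{-a|y-z|^2}}{|y|}\,dy=\frac{2\pi}aF_0(a|z|^2),\qquad F_j(s)=\int_0^1t^{2j}e^{-st^2}\,dt ;
\]
see \cite{Boys}. All factors in these formulas have size at most $e^{CL}$. It therefore suffices to evaluate them with absolute error $e^{-C'L}$.

Square roots, exponentials of negative rationals and $\pi$ can be evaluated to this accuracy in polynomial time. So can $F_j(s)$ for bounded $j$. For $s\le C''L$, use $O(L)$ terms of its Taylor series. For larger $s$, extend the integral to $(0,\infty)$, which causes an error $O(e^{-s})$.

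We thus obtain rational symmetric matrices $\widetilde{\mathbf S}$ and $\widetilde{\mathbf A}$ as in Theorem~\ref{thm:precision}. Finally, locate $\tilde\xi_i$ by $O(L)$ bisection steps. Each step computes the inertia of $\widetilde{\mathbf S}-\xi\widetilde{\mathbf A}$ in exact rational arithmetic, which takes polynomial time.
\end{proof}

\end{document}
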